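\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\Sh}{\mathcal{A}}

\begin{document}

\title{A continuation method that follows the projected gradient flow of a
polynomial problem in polylogarithmically many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many time steps are needed to follow the projected
gradient flow of an equality-constrained optimization problem. For polynomial
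data in any fixed dimension, we show that stiffness, degeneracy and a long time
interval cost only a power of a logarithm. Every bounded trajectory on $[0,T]$
along which the constraint Jacobian has full rank lies within $\epsilon$ of a
piecewise polynomial whose degree and number of pieces are polylogarithmic in
$T$, $1/\epsilon$ and the size of the data. No convexity, stability or
second-order condition is required. The proof rests on a quantitative
non-oscillation theorem for semialgebraic gradient flows. We then give a
continuation method that computes such an approximation with one matrix
factorization per step. Its arithmetic cost is polylogarithmic in the same
quantities and in the condition number of the trajectory. If this condition
number grows at most polynomially in time, the limit of the flow is computed at
a cost polynomial in the number of digits, even when it is degenerate or not
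isolated.
\end{abstract}

\section{Introduction}

The subject of this article is the equality-constrained problem
\begin{align}
  \min_{x\in\R^n} f(x) \quad \text{subject to} \quad c(x)=0, \label{PROB}
\end{align}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ $(m\le n)$ are polynomials of degree at
most $d$. The usual solvers are based on sequential quadratic programming
\cite{NW}. A continuation method follows a flow instead, such as the projected
gradient flow of Tanabe \cite{Tanabe}, so that the answer is the steady state
selected by the initial point.

The obstacle is cost. The flow is stiff, and it may need a time
$\epsilon^{-a}$ to come within $\epsilon$ of a degenerate limit.
Pseudo-transient continuation \cite{Higham,KK,LXLZ} therefore lets the time step
grow. Luo, Xiao and Zhang \cite{LXZ} treat problem \eqref{PROB} by
preconditioning the flow with a regularized Hessian and doubling the time step
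after a successful trust-region test. Their aim is a method that tracks a
trajectory and is nevertheless fast, also in the ill-conditioned phase. Their
theorem yields an approximate KKT point, but it bounds neither the distance from
the trajectory nor the number of steps. It leaves open whether accurate
tracking is compatible with geometrically growing steps.

Existing theory does not answer this question. Fast local methods for
degenerate minimizers \cite{LW,WLHC} do not track a flow. Fast endgames for
homotopy paths and central paths \cite{KKZ,MST} use Puiseux expansions, which
gradient trajectories need not have. Error bounds for implicit methods
\cite{HW} depend on the smoothness of the solution, and the point at issue is
how often a nonconvex flow can enter a new fast transient. For general
polynomial vector fields, the bounds on oscillation \cite{NY} and on the cost of
integration \cite{PG} are polynomial in $T$ and in the size of the
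coefficients. For gradient flows, the length of a trajectory is bounded
\cite{Loj}, even uniformly in the coefficients \cite{DK}. This still allows
about $1/\epsilon$ oscillations of amplitude $\epsilon$.

Here we replace these powers by powers of logarithms. In the following summary,
$C$ depends only on $n$, and $\Gamma$ bounds $T$, $1/\epsilon$, the
coefficients, the trajectory and the pseudoinverse of the constraint Jacobian.
\begin{enumerate}
\item A normalized polynomial of degree $d$ makes at most $(d\log\Gamma)^C$
oscillations of amplitude $\epsilon$ about zero along the trajectory
(Theorem~\ref{THOSC}).
\item The trajectory is within $\epsilon$ of a curve made of
$(d\log\Gamma)^C$ polynomial pieces of degree $O(d+\log\Gamma)$
(Theorem~\ref{THPIECE}).
\item If $\Gamma$ also bounds the condition number of the trajectory, a
step-doubling continuation method follows it within $\epsilon$ in
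$(d\log\Gamma)^C$ arithmetic operations (Theorem~\ref{THALG}).
\end{enumerate}
To our knowledge, no bounds of this kind were known in general dimension. The
first does not decide whether a trajectory can oscillate infinitely often near
its limit, since it ignores amplitudes below $\epsilon$.

The main new argument is the induction in Lemma~\ref{LEMTUBE}. Several of its
ingredients come from earlier work. Comparison with a curve of nearly minimal
slope is the method of \cite{DK}. Control functions that combine a height with a
distance appear in the proof of the gradient conjecture \cite{KMP}.
Differentiating a definable selection is a device from stratification theory
\cite{Loi}. The passage from few oscillations to few Taylor pieces goes back to
Yomdin \cite{Yomdin}, and the use of degrees that grow with the accuracy
parallels \cite{BNZ}. Geometric meshes of high order are standard for a single
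initial layer \cite{SS}.

Section 2 describes the flow and the method. Section 3 proves the three
theorems. Section 4 gives examples that explain the hypotheses, and Section 5
concludes.

\section{The continuation method}

\subsection{The projected gradient flow}

Let $A(x)$ be the Jacobian of $c$. Where $G(x)=\det(A(x)A(x)^T)>0$, put
\begin{align*}
 \lambda(x)=-(AA^T)^{-1}A\nabla f,\qquad P(x)=I-A^T(AA^T)^{-1}A .
\end{align*}
The projected gradient flow from a feasible point $x_0$ is
\begin{align}
 \dot x=-P(x)\nabla f(x),\qquad x(0)=x_0,\quad c(x_0)=0. \label{FLOW}
\end{align}
It preserves feasibility. We extend it off the feasible set by means of
Fletcher's function \cite{Fletcher},
\begin{align}
 \Phi=f+\lambda^Tc+\frac{\beta}{2}\|c\|^2,\qquad
 \nabla\Phi=P\nabla f+(D\lambda+\beta A)^Tc. \label{FLET}
\end{align}
Thus $\Phi$ is rational with denominator $G$, and the solution of \eqref{FLOW}
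also solves the Euclidean gradient flow
\begin{align}
 \dot x=-\nabla\Phi(x). \label{GRAD}
\end{align}

The \emph{condition number} $S(T)$ of the trajectory is the supremum, over
$0\le s\le t\le T$, of the norm of the derivative of the flow map
$x(s)\mapsto x(t)$ on the tangent space $\ker A(x(s))$. Its logarithm is the
number of digits that the flow itself can lose.

\begin{remark}\label{REMCOND}
For a tangent vector $v$ at a feasible point, we have
$v^T\nabla^2\Phi\,v=v^T(\nabla^2f+\sum_i\lambda_i\nabla^2c_i)v$. If this form is
at least $-b\|v\|^2/(1+t)$ at $x(t)$, with $b\ge0$, then $S(T)\le(1+T)^b$.
Large positive eigenvalues and zero eigenvalues are harmless.
\end{remark}

\subsection{The predictor and the corrector}

The method has one integer parameter $L$, which plays the role of
$d+\log_2\Gamma$. We set
\begin{align}
 q=L^2,\qquad p=L^4,\qquad \eta=2^{-10q},\qquad \beta=2^{\kappa L}, \label{PAR}
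\end{align}
where $\kappa$ depends only on $n$ and is fixed in Lemma~\ref{LEMSTAB}.

A trial step from $(t_k,x_k)$ computes a polynomial $u$ on
$[t_k,t_k+\Delta t_k]$ with $u(t_k)=x_k$. If $\Delta t_k=\eta$, the predictor is
$u^0\equiv x_k$. Otherwise the preceding step was accepted and had length
$\Delta t_k/2$. Then $u^0$ is the polynomial of degree at most $q$ that
interpolates the preceding piece at $q+1$ equally spaced points, including both
endpoints.

The corrector is Gauss collocation, solved by the chord method. Let
$t_{k,1},\dots,t_{k,p}$ be the Gauss nodes of the interval. For polynomials $u$
and $y$ of degree at most $p$ with $y(t_k)=0$, define
\begin{align*}
 F_k(u)&=\big(\dot u(t_{k,i})+\nabla\Phi(u(t_{k,i}))\big)_{i=1}^p,\\
 J_ky&=\big(\dot y(t_{k,i})+\nabla^2\Phi(u^0(t_{k,i}))\,y(t_{k,i})\big)_{i=1}^p .
\end{align*}
We factorize the $np\times np$ matrix $J_k$ once and compute
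\begin{align}
 u^{l+1}=u^l-J_k^{-1}F_k(u^l)\quad(l=0,\dots,p-1),\qquad u=u^p. \label{CHORD}
\end{align}
With a single node, $J_k$ would be the regularized Hessian
$(2/\Delta t_k)I+\nabla^2\Phi$.

\subsection{The adaptive step control}

We accept the trial step if $t_k+\Delta t_k\le T$, all operations in
\eqref{CHORD} are defined, and
\begin{align}
 G(u(t))>0,\qquad \|\dot u(t)+\nabla\Phi(u(t))\|\le\eta
 \qquad\text{on }[t_k,t_k+\Delta t_k]. \label{TEST}
\end{align}
After clearing denominators, these are univariate polynomial inequalities. They
can be decided in a number of operations polynomial in their degree \cite{BPR}.
A success doubles the time step. A failure resets it to $\eta$, so that any new
initial layer is resolved on a geometric mesh.

\begin{algorithm}[ht]
\caption{Step-doubling continuation for the flow \eqref{FLOW}}\label{ALG}
\begin{algorithmic}[1]
\REQUIRE $f$, $c$, a feasible point $x_0$, and positive integers $T$ and $L$.
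\ENSURE A continuous piecewise polynomial curve $u$ on $[0,T]$.
\STATE Set the parameters \eqref{PAR}, $k=0$, $t_0=0$ and $\Delta t_0=\eta$.
\WHILE{$t_k<T$}
 \STATE Form the predictor $u^0$ and compute $u$ by \eqref{CHORD}.
 \IF{the trial step is accepted}
  \STATE Store $u$. Set $t_{k+1}=t_k+\Delta t_k$, $x_{k+1}=u(t_{k+1})$,
         $\Delta t_{k+1}=2\Delta t_k$.
 \ELSE
  \STATE Set $t_{k+1}=t_k$, $x_{k+1}=x_k$, $\Delta t_{k+1}=\eta$.
 \ENDIF
 \STATE Set $k\leftarrow k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We count arithmetic operations and comparisons on real numbers, and we regard
the Gauss nodes of $[0,1]$ as tabulated.

\section{Algorithm Analysis}

Throughout this section, $C$ denotes a constant that depends only on $n$ and may
change from line to line.

\subsection{The oscillation of gradient trajectories}

A semialgebraic set has \emph{complexity} at most $D$ if it is a Boolean
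combination of sign conditions on at most $D$ real polynomials of degree at most
$D$. The coefficients are unrestricted. A map has the complexity of its graph.

Let $D\ge2$ and $\Gamma\ge4$. In this subsection, $\Phi$ is \emph{any} $C^1$
function of complexity at most $D$ on an open subset $\Omega$ of the unit ball,
with $|\Phi|,\|\nabla\Phi\|\le\Gamma$. The curve $x:[0,T]\to\Omega$ solves
\eqref{GRAD}, and $T\le\Gamma$. We call an object \emph{tame} if its complexity
is at most $D^C$, and we write $\PL$ for any bound of the form
$(D\log\Gamma)^C$. We use the following standard facts \cite{BPR,vdD}, in which
the number of variables is bounded in terms of $n$.
\begin{itemize}
\item[(F1)] A set defined from tame sets by a first-order formula of bounded
length, with arbitrary real parameters, is tame. This covers closures,
derivatives, suprema, nearest points and the exceptional sets in (F3).
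\item[(F2)] A tame set has a cylindrical decomposition into at most $D^C$ tame
cells. A tame family of nonempty sets has a tame selection.
\item[(F3)] If $\dim X=j$, then $\dim(\overline X\setminus X)<j$. Off a subset
of dimension less than $j$, the set $X$ is a $C^2$ manifold and a given
semialgebraic function on it is $C^1$. A tame function of one variable is $C^1$,
and constant or strictly monotone, between at most $D^C$ exceptional points.
\end{itemize}

For a $C^1$ function $\psi$ and a Borel subset $E$ of its open domain, put
\begin{align*}
 \Var(\psi;E)=\int_{\{t:\,x(t)\in E\}}\Big|\frac{d}{dt}\psi(x(t))\Big|\,dt .
\end{align*}
We call $\psi$ \emph{logarithmic} if $\psi=\arsinh g$, where $g$ is tame and
$C^1$ and $|g|\le\Gamma^C$.

The first lemma says that a gradient can be small only near a few levels.

\begin{lemma}\label{LEMLEVEL}
Let $W$ be a bounded tame $C^1$ function on an open subset $O$ of the ball
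$\|y\|<2$ in a subspace of $\R^n$. Let $1/\Gamma\le r\le1$ and
$s(y)=(\|y\|^2+r^2)^{1/2}$. There is a set $\Sigma\subset\overline{W(O)}$ of at
most $D^C$ points, defined from $W$ and $r$ by a fixed first-order formula, such
that
\begin{align*}
 \dist(W(y),\Sigma)\le\PL\,s(y)\|\nabla W(y)\|\qquad(y\in O).
\end{align*}
\end{lemma}

\begin{proof}
For $w\in W(O)$, let $\omega(w)$ be the infimum of $s\|\nabla W\|$ on
$\{W=w\}$. Let $\Sigma$ consist of the points of $\overline{W(O)}$ that lie in
no open subinterval of $W(O)$ on which $\omega$ is constant or strictly
monotone. By (F3), $\Sigma$ has at most $D^C$ points. The components of
$W(O)\setminus\Sigma$ are intervals with endpoints in $\Sigma$, and $\omega$ is
monotone on each of them.

Suppose that $W(y)\notin\Sigma$, and take any $\mu>s(y)\|\nabla W(y)\|$. By
monotonicity, $\omega<\mu$ on an interval $I$ of length $\dist(W(y),\Sigma)$.
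By (F2), there is a tame curve $z(w)$, $w\in I$, on which $W(z(w))=w$ and
$s\|\nabla W\|<\mu$. Differentiation gives $1\le\mu\|z'\|/s(z)$ at all but
finitely many points. Each coordinate of $z$ has at most $D^C$ monotone pieces,
so
\begin{align*}
 |I|\le\mu\sum_i\int_I\frac{|z_i'|}{(z_i^2+r^2)^{1/2}}\,dw
 \le\mu D^C\arsinh(2/r)\le\mu\PL. \qquad\qedhere
\end{align*}
\end{proof}

The second lemma says that a bounded function can be steep only near a set of
lower dimension.

\begin{lemma}\label{LEMSTEEP}
Let $Z\subset\R^n$ be a $C^1$ submanifold, and let $\psi$ be a $C^1$ function on
$Z$ with $|\psi|\le B$ and $\|\nabla\psi\|>1/\rho$. Then
$\dist(a,\overline Z\setminus Z)\le2B\rho$ for all $a\in Z$.
\end{lemma}

\begin{proof}
Otherwise $Z$ meets a closed ball about $a$ of radius greater than $2B\rho$ in a
compact set. A minimizer of $\psi(z)+\|z-a\|/\rho$ on this set satisfies
$\|z-a\|\le2B\rho$. It is therefore a local minimizer on $Z$, which forces
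$\|\nabla\psi(z)\|\le1/\rho$, a contradiction.
\end{proof}

We now estimate the variation in a thin tube around a set $X$, by induction on
$\dim X$. The induction hypothesis will control the motion along $X$. The motion
across $X$ is again of gradient type, with the foot point as a parameter, and
we control it by a bounded approximate Lyapunov function.

\begin{lemma}\label{LEMTUBE}
Let $0\le j\le n-1$ and $r\ge1/\Gamma$. Let $X\subset\R^n$ have dimension at
most $j$, and let $\varphi:U\to[-1,1]$ be $C^1$ on an open set $U$. If $X$ and
$\varphi$ have complexity at most $D$, then
\begin{align}
 \Var(\varphi;E)\le\PL,\qquad
 E=\{x\in U:\ \dist(x,X)\le r,\ \|\nabla\varphi(x)\|\le1/r\}. \label{SJ}
\end{align}
Moreover, for tame $X$ of dimension at most $j$, logarithmic $\psi$ and
$1\le K\le\PL$,
\begin{align}
 \Var\big(\psi;\{\dist(\cdot,X)\le Kr,\ \|\nabla\psi\|\le K/r\}\big)\le\PL.
 \label{SJLOG}
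\end{align}
\end{lemma}

\begin{proof}
For each $j$, estimate \eqref{SJ} implies \eqref{SJLOG}. Indeed, write
$\psi=\arsinh g$ and cover its domain by the $O(\log\Gamma)$ open sets
$2^{k-1}<(1+g^2)^{1/2}<2^{k+1}$. On each of them, apply \eqref{SJ} to
$\varphi=g/(2^{k+1}K^2)$, with radius $Kr$ and with $D^C$ in place of $D$.

We prove \eqref{SJ} by induction on $j$. The case $r>1$ follows from the case
$X=\{0\}$, $r=1$, so we assume $r\le1$.

If $j=0$, then $X$ has at most $D^C$ points. It suffices to show that the length
of the trajectory in a ball of radius $r$ is at most $\PL r$. The times at which
$\|\nabla\Phi\|\le\Gamma^{-2}$ contribute at most $1/\Gamma\le r$. At the other
times, Lemma~\ref{LEMLEVEL} gives
$\dist(\Phi,\Sigma)+\Gamma^{-3}\le\PL r\|\nabla\Phi\|$, and hence
\begin{align*}
 \|\dot x\|=\frac{|\dot\Phi|}{\|\nabla\Phi\|}
 \le\frac{\PL r\,|\dot\Phi|}{\dist(\Phi,\Sigma)+\Gamma^{-3}} .
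\end{align*}
Since $\Phi(x(t))$ is monotone with values in $[-\Gamma,\Gamma]$, the integral
is at most $\PL r$.

Now let $j\ge1$, and assume both estimates in lower dimensions.

\medskip\noindent\emph{Step 1. Reduction to one graph and one level.}
By (F3) and the induction hypothesis, we may assume that $X$ is a $C^2$ manifold
of dimension $j$. Split it into boundedly many open parts, on each of which the
tangent spaces have slope less than $1$ over a fixed $j$-dimensional subspace.
Apply (F2) in coordinates adapted to that subspace. The cells of dimension $j$
are graphs over open sets, and the others are covered by induction. Hence we may
assume that $X$ is a single tame $C^2$ graph of slope at most $1$.

Let $\Pi_a$ be the orthogonal projection onto $T_aX$. For $y\perp T_aX$ with
$a+y\in\Omega$, write
\begin{align*}
 s=(\|y\|^2+r^2)^{1/2},\qquad N=(I-\Pi_a)\nabla\Phi(a+y).
\end{align*}
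Apply Lemma~\ref{LEMLEVEL} to $y\mapsto\Phi(a+y)$ on each normal space. By (F1)
and (F2), there are at most $D^C$ tame functions $w:X\to[-\Gamma,\Gamma]$ whose
values at each $a$ include the corresponding set $\Sigma$. Put
$\delta=\Phi(a+y)-w(a)$.

Points of $E$ with a nearest point in $\overline X\setminus X$ are covered by
induction. Any other point of $E\cap\Omega$ is $a+y$, with a nearest point
$a\in X$. For one of the functions $w$ we have $|\delta|\le\PL s\|N\|$. The
least $\tau\in\{2^k\Gamma^{-3}:k\ge0\}$ that exceeds $|\delta|$ then satisfies
\begin{align}
 |\delta|<\tau\le\PL s\|N\|+\Gamma^{-3}. \label{LEVEL}
\end{align}
There are at most $\PL$ pairs $(w,\tau)$. We fix one of them, and it suffices to
bound $\Var(\varphi;E')$, where $E'\subset E$ is the set on which \eqref{LEVEL}
holds for some nearest point. To \emph{shrink} $X$ will mean to remove a closed
tame set of dimension less than $j$. This does not change $\overline X$. We
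first shrink $X$ so that $w$ is $C^1$.

\medskip\noindent\emph{Step 2. A seminorm on $X$.}
For $y\perp T_aX$, let $\Sh_yv=(D\Pi_a[v])y$ be the shape operator, a symmetric
linear map of $T_aX$. If $y(a)$ is a $C^1$ normal field, differentiating
$\Pi_ay(a)=0$ gives
\begin{align}
 D(a+y(a))[v]=(I-\Sh_y)v+(I-\Pi_a)Dy[v]. \label{SECTION}
\end{align}
We claim that, after shrinking $X$, there are at most $C$ logarithmic functions
$\psi_1,\psi_2,\dots$ on $X$ such that the seminorm
$|v|_a=C\sum_{i\ge1}|d\psi_i(a)[v]|$ satisfies
\begin{align}
 \|D\Pi_a[v]\|&\le|v|_a, \label{SEMA}\\
 |\nabla\varphi(a+y)^T(I-\Sh_y)v|&\le|v|_a, \label{SEMB}\\
 |\nabla\Phi(a+y)^T(I-\Sh_y)v-dw[v]|&\le(|\delta|+\tau+s\|N\|)\,|v|_a .
 \label{SEMC}
\end{align}
Here \eqref{SEMB} is asserted for all normal $y$ with $\|y\|\le r$, $a+y\in U$
and $\|\nabla\varphi(a+y)\|\le1/r$. Inequality \eqref{SEMC} is asserted for all
normal $y$ with $\|y\|\le1$ and $a+y\in\Omega$.

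For \eqref{SEMA}, take $\arsinh$ of the entries of $\Pi_a$. For \eqref{SEMC},
let $\ell_y(v)$ be the linear form on the left divided by
$|\delta|+\tau+s\|N\|$. For fixed $a$, these forms make up a bounded family. If
it is nonempty, choose members that form a basis of its span and whose
determinant is at least half the supremum. By Cramer's rule, and repeating
members if necessary, we obtain admissible $y_1,\dots,y_j$ such that
\begin{align*}
 |\ell_y(v)|\le2\sum_{i=1}^j|\ell_{y_i}(v)|
 \qquad\text{for all admissible $y$ and all $v$.}
\end{align*}
This is a first-order condition, so (F2) gives tame choices $y_i(a)$. Shrink $X$
so that the set where the family is nonempty is open and closed, and the $y_i$
are $C^1$ on it. With $\delta_i=\Phi(a+y_i)-w(a)$, identity \eqref{SECTION}
gives
\begin{align*}
 |\ell_{y_i}(v)|
 &\le\frac{|d\delta_i[v]|}{|\delta_i|+\tau}+\frac{\|Dy_i[v]\|}{s(y_i)}\\
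 &\le|d\arsinh(\delta_i/\tau)[v]|+\sum_k|d\arsinh(y_{ik}/r)[v]|.
\end{align*}
We include these functions among the $\psi_i$, and set them to zero where the
family is empty. The same argument proves \eqref{SEMB}. There the selected forms
are bounded by $|d(\varphi(a+y_i))[v]|+\|Dy_i[v]\|/r$, and the functions
$\varphi(a+y_i)$ and $y_{ik}/r$ are bounded by $1$. This proves the claim.

Finally, define
\begin{align*}
 \nu(a)=\min\{|\nabla w(a)|_a,\Gamma^2\},\qquad \psi_0=\arsinh(\nu/\tau),\qquad
 |v|_a'=|v|_a+|d\psi_0[v]|,
\end{align*}
and shrink $X$ so that the tame function $\nu$ is $C^1$.

\medskip\noindent\emph{Step 3. A wider tube.}
For $x\in\R^n$, let $R(x)$ be the largest $\rho\in[0,1]$ with the following
property: every $a\in\overline X$ with $\|a-x\|<\rho$ belongs to $X$ and
satisfies $\rho|v|'_a\le\|v\|$ on $T_aX$. The function $R$ is tame and
$1$-Lipschitz. For every logarithmic function $\psi$ on an open subset of
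$\R^n$, we claim that
\begin{align}
 \Var\big(\psi;\{\|\nabla\psi\|\le C/(R+r)\}\big)\le\PL. \label{NEAR}
\end{align}
Given $\rho$, let $Y_\rho$ be the union of $\{0\}$, $\overline X\setminus X$ and
the sets $\overline{Z_i}\setminus Z_i$, where
$Z_i=\{a\in X:\|\nabla\psi_i(a)\|>1/(C\rho)\}$, $i\ge0$. It is tame and has
dimension less than $j$. If $x\in\Omega$ and $R(x)<\rho$, then
$\dist(x,Y_\rho)\le\PL\rho$. This is clear for $\rho>1$, and it follows from the
definition of $R$ and Lemma~\ref{LEMSTEEP} for $\rho\le1$. Applying
\eqref{SJLOG} in dimension $j-1$ on each of the $O(\log\Gamma)$ dyadic ranges
$\rho/2\le R+r<\rho$ proves \eqref{NEAR}.

Set $\theta=1/20$, $s(x)=(\dist(x,X)^2+r^2)^{1/2}$ and
$\mathcal T=\{x:s(x)<\theta R(x)\}$. A point $x\in\mathcal T$ has only one
nearest point in $\overline X$. To see this, let $a$ and $a'$ be two of them,
and lift the segment between their projections to the graph $X$. The lift has
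length at most $\sqrt2\|a-a'\|<3\theta R(x)$. It cannot reach
$\overline X\setminus X$, so it joins $a$ to $a'$. By \eqref{SEMA}, the tangent
projection changes along it at a rate of at most $1/R(x)$. Hence
\begin{align*}
 \|a-a'\|^2=2(x-a)^T(a'-a)\le2\theta\|a-a'\|^2,
\end{align*}
and $a=a'$. We write $a=\pi(x)$, $y=x-a$ and $\Sh=\Sh_y$. In $\mathcal T$, the
definition of $R$ and \eqref{SEMA} give
\begin{align}
 |v|'_a\le\frac{\|v\|}{R(x)}\le\frac{\theta\|v\|}{s},\qquad
 \|\Sh v\|\le s|v|_a\le\theta\|v\|,\qquad |\Sh v|_a\le\theta|v|_a. \label{SMALL}
\end{align}
By the inverse function theorem, $\pi$ is $C^1$, with
$D\pi=(I-\Sh)^{-1}\Pi_a$. Along the trajectory let $a(t)=\pi(x(t))$. Since
$\|\nabla(\psi_i\circ\pi)\|\le2/R\le4/(R+r)$, estimate \eqref{NEAR} yields
\begin{align}
 \int_{\{t:\,x(t)\in\mathcal T\}}|\dot a|_a'\,dt\le\PL. \label{BASE}
\end{align}

We also need a cutoff. The Lasry--Lions regularization \cite{LL}
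\begin{align*}
 \widetilde R(x)=\sup_z\inf_{z'}\Big(R(z')+\frac{\|z-z'\|^2}{2r}
 -\frac{\|z-x\|^2}{r}\Big)
\end{align*}
is tame, $C^1$ and $1$-Lipschitz, and $R-r\le\widetilde R\le R$. Fix a $C^1$
semialgebraic function $\chi_0:\R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and
$1$ on $[3,\infty)$. Then $\chi=\chi_0(\theta\widetilde R/s)$ is tame and $C^1$,
and its support lies in $\mathcal T$. Where $\chi<1$, we have $R+r\le Cs$.
Consequently $\|\nabla\chi\|\le C/(R+r)$ everywhere, and
$\|\nabla\varphi\|\le C/(R+r)$ on $E\cap\{\chi<1\}$. Applying \eqref{NEAR} to
$\arsinh\chi$ and $\arsinh\varphi$, we obtain
\begin{align}
 \Var(\chi;\R^n)\le\PL,\qquad \Var(\varphi;E\cap\{\chi<1\})\le\PL. \label{CUT}
\end{align}

\medskip\noindent\emph{Step 4. The motion across $X$.}
While the trajectory is in $\mathcal T$, define
\begin{align*}
 M=\max\{\tau,s^2\nu\},\qquad h=\max\{-1,\min\{1,\delta/M\}\},
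\end{align*}
and the three rates
\begin{align*}
 \alpha=\|N\|/s,\qquad \mu=M/s^2,\qquad b=|\dot a|_a .
\end{align*}
The function $h$ is locally Lipschitz in $t$, and $\dot h=0$ almost everywhere
on $\{|\delta|\ge M\}$. We now work on $\{|\delta|<M\}$.

The normal and tangential parts of $\dot x=-\nabla\Phi$ are $-N$ and
$(I-\Sh)\dot a$. Since $\Sh$ is symmetric, we have $|\dot s|\le\|N\|$ and
\begin{align*}
 \dot\delta=-\|N\|^2+e^T\dot a,\qquad
 e=(I-\Sh)\Pi_a\nabla\Phi-\nabla w=-(I-\Sh)^2\dot a-\nabla w .
\end{align*}
By \eqref{SEMC}, $|e^Tv|\le s^2(2\mu+\alpha)|v|_a$ for all tangent $v$. Taking
$v=\dot a$ gives
\begin{align}
 \dot\delta/M\le-\alpha^2/\mu+2b+\alpha b/\mu. \label{DDOT}
\end{align}
Taking $v=e$ and using \eqref{SMALL} twice gives
$|e|_a\le\theta^2(2\mu+\alpha)$. Also
$(1-\theta)^2b\le|(I-\Sh)^2\dot a|_a\le(1+\theta)^2b$. The second expression for
$e$, together with $\nu\le\mu$, therefore shows that
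\begin{align}
 b\le2\mu+2\theta^2\alpha,\qquad\text{and}\qquad
 \mu\le2b+2\theta^2\alpha\quad\text{if } M>\tau. \label{COMPARE}
\end{align}
For the first inequality, the capped case $\nu=\Gamma^2$ is covered by
$b\le2\theta\Gamma/r\le\nu\le\mu$. For the second, we used
$\mu=\nu\le|\nabla w|_a$.

Insert the first inequality of \eqref{COMPARE} into
$\alpha b/\mu\le\alpha^2/(8\mu)+2b^2/\mu$, and the second into
$2\alpha\le\alpha^2/(8\mu)+8\mu$. Absorbing the terms with $\theta^2$, we get
\begin{align}
 \frac{\alpha b}{\mu}\le\frac{\alpha^2}{4\mu}+8b,\qquad\text{and}\qquad
 \alpha\le\frac{\alpha^2}{8\mu}+16b\quad\text{if } M>\tau. \label{ABSORB}
\end{align}
Where $M=\tau$, we have $\dot M=0$ almost everywhere. Where $M>\tau$, we have
$\nu>\tau$ because $s<1$, and so
$|\dot M|/M\le2\alpha+\sqrt2\,|d\psi_0[\dot a]|$. Combining this with
\eqref{DDOT} and \eqref{ABSORB}, we obtain
\begin{align*}
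 \dot h\le\frac{\dot\delta}{M}+\frac{|\dot M|}{M}
 \le-\frac{\alpha^2}{2\mu}+42\,|\dot a|'_a
 \qquad\text{almost everywhere on }\{|\delta|<M\}.
\end{align*}
Integrate the derivative of $\chi h$, extended by zero outside $\mathcal T$.
Since $|h|\le1$, estimates \eqref{BASE} and \eqref{CUT} give
\begin{align}
 \int_{\{t:\,\chi=1,\ |\delta|<M\}}\frac{\alpha^2}{\mu}\,dt\le\PL. \label{DISS}
\end{align}

\medskip\noindent\emph{Step 5. Conclusion.}
On $E'\cap\{\chi=1\}$ we have $s\le\sqrt2\,r$ and $|\delta|<\tau\le M$. By
\eqref{SEMB},
\begin{align*}
 \Big|\frac{d}{dt}\varphi(x(t))\Big|\le\frac{\|N\|}{r}+b\le\sqrt2\,\alpha+b .
\end{align*}
If $M>\tau$, then $\alpha$ is bounded by \eqref{ABSORB}. If $M=\tau$, then
\eqref{LEVEL} gives $\mu\le\PL\alpha+1/\Gamma$, so that either
$\alpha\le1/\Gamma$ or $\alpha\le\PL\alpha^2/\mu$. In every case,
$\alpha\le\PL\alpha^2/\mu+16b+1/\Gamma$. Now \eqref{BASE}, \eqref{CUT},
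\eqref{DISS} and $T\le\Gamma$ yield $\Var(\varphi;E')\le\PL$.
\end{proof}

Removing the restriction to a tube gives the non-oscillation theorem.

\begin{theorem}\label{THOSC}
Let $D\ge2$ and $\Gamma\ge4$. Let $\Phi$ and $g$ be $C^1$ semialgebraic
functions of complexity at most $D$ on an open subset of $\R^n$. Let $x$ solve
$\dot x=-\nabla\Phi(x)$ on $[0,T]$ with $T\le\Gamma$. Suppose that $\|x\|<1$ and
that $|\Phi|$, $\|\nabla\Phi\|$, $|g|$ and $\|\nabla g\|$ are less than $\Gamma$
along this trajectory. Then
\begin{align*}
 \int_0^T\Big|\frac{d}{dt}\arsinh g(x(t))\Big|\,dt\le(D\log\Gamma)^{C},
\end{align*}
where $C$ depends only on $n$.
\end{theorem}

\begin{proof}
Restrict both functions to the tame open set on which the stated bounds hold,
and put $\psi=\arsinh g$. On $\{\|\nabla\psi\|\le1\}$, use \eqref{SJLOG} with
$X=\{0\}$ and $r=1$. The rest is covered by the sets
$1/(2r)<\|\nabla\psi\|\le1/r$, where $r=2^k/\Gamma\le1$ and $k\ge0$. By
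Lemma~\ref{LEMSTEEP}, each of them lies within $\PL r$ of the boundary of the
open set $\{\|\nabla\psi\|>1/(2r)\}$. This boundary is tame and has dimension at
most $n-1$, so \eqref{SJLOG} applies again.
\end{proof}

\begin{remark}
By \eqref{FLET}, the theorem applies to the flow \eqref{FLOW} whenever $A$ has
full rank along the trajectory. No bound on the pseudoinverse $A^\dagger$ is
needed here. Applying it to $g/\epsilon$ shows that the trajectory passes from
$\{g\le-\epsilon\}$ to $\{g\ge\epsilon\}$ at most $(D\log(\Gamma/\epsilon))^C$
times, for any $0<\epsilon\le1$.
\end{remark}

\subsection{The number of polynomial pieces}

We return to problem \eqref{PROB}, with $\Phi$ given by \eqref{FLET} and
\eqref{PAR}.

\begin{assumption}\label{ASSA}
The integer $L$ satisfies $L\ge d$ and $L\ge L_0$, where $L_0$ is a sufficiently
large constant that depends only on $n$. The positive integer $T$ and the
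absolute values of the coefficients of $f$ and $c$ are at most $2^L$. On
$[0,T]$, the solution of \eqref{FLOW} exists, $\|x(t)\|\le1/2$, and $A(x(t))$
has full row rank with $\|A(x(t))^\dagger\|\le2^L$.
\end{assumption}

The radius $1/2$ is only a normalization. Replacing $f(x)$ and $c(x)$ by
$f(\rho x)/\rho^2$ and $c(\rho x)$ rescales the trajectories and leaves time
unchanged.

We write $a\lesssim b$ for $a\le2^{CL}b$. The numerator and the denominator of
$\Phi$ have degree at most $CL$ and coefficients $\lesssim1$, and
$G(x(t))\gtrsim1$. Hence $\Phi$ and its first three derivatives are $\lesssim1$
within distance $2^{-CL}$ of any complex point with $\|x\|\le1$ and
$|G|\gtrsim1$. In particular, a solution of \eqref{GRAD} that starts within
$2^{-CL}$ of the trajectory is holomorphic and bounded by $2$ on a time disc of
radius $2^{-CL}$.

\begin{theorem}\label{THPIECE}
Suppose that Assumption~\ref{ASSA} holds. For every integer $k\ge1$, the
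interval $[0,T]$ has a partition into at most $(kL)^C$ intervals, on each of
which a polynomial $z$ of degree at most $k$ satisfies
\begin{align*}
 \|x-z\|+\|\dot x-\dot z\|\le2^{CL-10k}.
\end{align*}
\end{theorem}

\begin{proof}
Define $V_1=-\nabla\Phi$ and $V_{l+1}=-DV_l\,\nabla\Phi$, so that
$x^{(l)}(t)=V_l(x(t))$. Let $g_i$ be the $i$-th coordinate of $T^kV_{k+1}$. It
is a rational function of degree at most $CkL$. Cauchy's estimates for the
holomorphic solutions just described bound $|g_i|$ and $\|\nabla g_i\|$ by
$(k+1)!\,2^{CkL}$ along the trajectory. By Theorem~\ref{THOSC}, we can divide
$[0,T]$ into $(kL)^C$ intervals $I$ on which every $\arsinh g_i(x(t))$ varies by
at most $1/2$.

Fix $I$ and $i$. One possibility is that $|g_i|\le3$ on $I$, so that
$|x_i^{(k+1)}|\le3/|I|^k$. Otherwise $g_i$ has constant sign and
$\max|g_i|\le2\min|g_i|$. The $k$-th finite difference of $\dot x_i$ with
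increment $|I|/k$ then gives
\begin{align*}
 \max_I|x_i^{(k+1)}|\le2\,(2k/|I|)^k\max_I|\dot x_i| .
\end{align*}
Divide $I$ into $6\cdot2^{10}$ equal parts, and let $z$ be the Taylor polynomial
of $x$ of degree $k$ at the left endpoint of a part. Since $(2k)^k/k!\le6^k$,
both cases give $\|\dot x-\dot z\|\lesssim2^{-10k}$ on this part. Integration
gives the bound on $x-z$.
\end{proof}

\subsection{The complexity of Algorithm \ref{ALG}}

Theorem~\ref{THPIECE} concerns the exact trajectory. A computation perturbs it
at every step, so we now bring in the condition number.

\begin{assumption}\label{ASSB}
$S(T)\le2^L$.
\end{assumption}

Both assumptions are in force for the rest of this section, up to and including
Theorem~\ref{THALG}. Since $\eta=2^{-10L^2}$ and $L\ge L_0$, any factor $2^{CL}$
is absorbed by a small fixed power of $\eta$.

\begin{lemma}\label{LEMSTAB}
If $\kappa$ is large enough in terms of $n$, the propagator $Y(t,s)$ of
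$\dot y=-\nabla^2\Phi(x(t))y$ satisfies $\|Y(t,s)\|\lesssim1$ for
$0\le s\le t\le T$. Moreover, the accepted pieces of Algorithm~\ref{ALG} satisfy
$\|u-x\|\lesssim\eta$.
\end{lemma}

\begin{proof}
By \eqref{FLET} and $AP=0$, every solution of \eqref{GRAD} satisfies
$\dot c=-Bc$, where $B=A\,D\lambda^T+\beta AA^T$. Along $x(t)$, we have
$\|A\,D\lambda^T\|\lesssim1$ independently of $\beta$. We choose $\kappa$ so
that $B+B^T\succeq0$ there.

If $y$ solves the variational equation, then $w=A(x(t))y$ solves $\dot w=-Bw$,
so $\|w\|$ does not increase. The tangent field $v=y-A^\dagger w$ satisfies
\begin{align*}
 \dot v+\nabla^2\Phi\,v=g,\qquad \|g\|\lesssim\|w\|\lesssim\|y(s)\| .
\end{align*}
The vector $g$ is tangent. Indeed, $Y(s,t)v(t)$ lies in the fixed space
$\ker A(x(s))$, and its derivative is $Y(s,t)g(t)$. Duhamel's formula and
Assumption~\ref{ASSB} thus give $\|v(t)\|\lesssim\|y(s)\|$, which proves the
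first assertion.

As long as $\|u-x\|\le\eta^{1/2}$, test \eqref{TEST} shows that $u-x$ solves the
variational equation with a forcing $\lesssim\eta$. Hence
$\|u-x\|\lesssim\eta$, and by continuity the bound $\eta^{1/2}$ is never
reached.
\end{proof}

Next we show that perturbations create no difficult times other than an initial
layer. We need an elementary estimate for algebraic functions.

\begin{lemma}\label{LEMALG}
Let $a_0,\dots,a_n$ be polynomials of degree at most $Q$, with $Q\ge1$, not all
zero. Suppose that those which are not identically zero have no zeros in
$|t-t_*|<2Q\rho$. If $w$ is holomorphic on $|t-t_*|<\rho$ and
$\sum_ka_kw^k=0$, then $|w'(t)|\le C|w(t_*)|/\rho$ for $|t-t_*|\le\rho/2$.
\end{lemma}

\begin{proof}
Assume $w\not\equiv0$. Factoring the nonzero $a_k$ shows that
$1/2\le|a_k(t)/a_k(t_*)|\le2$ on the disc of radius $\rho$. After dividing the
equation by a power of $w$, we see that $w$ has no zeros there. At each point,
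the two largest terms $|a_kw^k|$ differ by a factor of at most $n$. Hence
$\log|w(t)|$ is within $\log(4n)$ of one of the at most $n^2$ numbers
$(l-k)^{-1}\log|a_k(t_*)/a_l(t_*)|$. Since the disc is connected,
$|w|\le C|w(t_*)|$ on it. Cauchy's estimate completes the proof.
\end{proof}

\begin{lemma}\label{LEMSECTOR}
There are a number $K\le L^C$ and a set $Z\subset[0,T]$ of at most $L^C$ points,
containing $0$ and $T$, with the following property. Let
$t_*\in[0,T]\setminus Z$ and $h=\dist(t_*,Z)/K$. Then there is a polynomial $z$
of degree at most $q$ such that
\begin{itemize}
\item[(a)] $\|x-z\|\lesssim\eta$ and $\nabla^2\Phi(x)\succeq-I/(8h)$ on
$[t_*,t_*+h]$;
\item[(b)] every solution $\xi$ of \eqref{GRAD} with
$\|\xi(t_*)-x(t_*)\|\lesssim\eta$ extends holomorphically to the sector
$|t-t_*|\le h$, $|\arg(t-t_*)|\le\pi/4$, and satisfies $\|\xi\|\le2$ and
$\|\xi-z\|\lesssim\eta$ there.
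\end{itemize}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{THPIECE} with $k=q$, and fix one interval $I$ with its
polynomial $z$. Put $H(t)=\nabla^2\Phi(z(t))$ and
$e(t)=\dot z+\nabla\Phi(z)$. These are rational functions of degree at most
$L^C$. On $I$ we have $\|e\|\lesssim\eta$ and
$\|H-\nabla^2\Phi(x)\|\lesssim\eta$. By Lemma~\ref{LEMSTAB} and Duhamel's
formula, the forward propagator of $\dot y=-Hy$ on $I$ is $\lesssim1$.

\medskip\noindent\emph{Choice of $Z$.}
Since $H(t)$ is symmetric for real $t$, it is annihilated by the square-free
part of its characteristic polynomial over $\R(t)$. Away from at most $L^C$
complex points, $H$ is holomorphic and the roots $\sigma_i(t)$ of this
polynomial are distinct and locally holomorphic. There,
\begin{align*}
 H=\sum_i\sigma_iE_i,\qquad
 E_i=\prod_{l\ne i}\frac{H-\sigma_lI}{\sigma_i-\sigma_l}.
\end{align*}
The $E_i$ are complementary projections, and they are orthogonal for real $t$.

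Consider the $\sigma_i$, the entries of the $E_i$, the coordinates of $z$ and
$e$, and $G(z)$. Each of these functions satisfies an equation as in
Lemma~\ref{LEMALG}, with $Q\le L^C$. For an entry of $E_i$, this holds because
the elementary symmetric functions of its values over $i$ are symmetric in the
roots, and hence rational in $t$. Collect the exceptional points above and the
zeros of all nonzero coefficients of these equations. Let $Z$ consist, for every
$I$, of the endpoints of $I$ and those real parts of the collected points that
lie in $I$.

Let $t_*\in I\setminus Z$, and put $h_1=\dist(t_*,Z)/(C_1Q)$, where $C_1$ is a
large constant depending on $n$. By Lemma~\ref{LEMALG}, every function $w$ in
our list satisfies
\begin{align}
 |w(t)-w(t_*)|\le|w(t_*)|/10\qquad(|t-t_*|\le h_1). \label{HARN}
\end{align}
Following Kato \cite{Kato}, put $U(t)=\sum_iE_i(t)E_i(t_*)$. Then $U(t_*)=I$,
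and Lemma~\ref{LEMALG} gives $h_1\|U'\|\le1/2$ on the same disc. Thus
$\|U^{\pm1}\|\le2$, and the substitution $y=Uv$ turns $y'=-Hy$ into
\begin{align}
 v'=-\sum_i\sigma_i(t)E_i(t_*)v-U^{-1}U'v,\qquad \|U^{-1}U'\|\le1/h_1.
 \label{DIAG}
\end{align}

\medskip\noindent\emph{Negative eigenvalues.}
Let $\omega=\max\{0,-\min_i\sigma_i(t_*)\}$. We claim that $\omega h_1\le CL$.
If $\omega>0$, one of the $n$ intervals $(4^{-k-1}\omega,4^{-k}\omega)$,
$0\le k<n$, contains none of the numbers $-\sigma_i(t_*)$. Write this interval
as $(\gamma/2,2\gamma)$. Split $v=v_1+v_2$, where $v_1$ belongs to the
eigenspaces with $-\sigma_i(t_*)\ge2\gamma$ and $v_2$ to the others. For real
$t\in[t_*,t_*+h_1]$, relations \eqref{HARN} and \eqref{DIAG} give
\begin{align*}
 \Big(\frac{d}{dt}-2\gamma\Big)\big(\|v_1\|^2-\|v_2\|^2\big)
 \ge1.6\gamma\|v_1\|^2+0.9\gamma\|v_2\|^2-\frac{2\|v\|^2}{h_1}.
\end{align*}
If $\gamma h_1\ge3$, the right side is nonnegative. A solution with $v_2(t_*)=0$
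then grows by a factor of at least $e^{\gamma h_1}$. The propagator is
$\lesssim1$ and $\gamma\ge4^{-n}\omega$, so the claim follows.

Take $h=h_1/L^2$. Then $\omega h\le1/16$, and \eqref{HARN} gives (a).

\medskip\noindent\emph{Continuation into the sector.}
On a ray from $t_*$ with direction $e^{i\phi}$, $|\phi|\le\pi/4$, relation
\eqref{HARN} gives $\operatorname{Re}(e^{i\phi}\sigma_l(t))\ge-1.1\omega$ for
all $l$. By \eqref{DIAG}, the outward propagator of $y'=-Hy$ on this ray is
bounded by an absolute constant up to distance $h$. Relation \eqref{HARN} also
gives $\|z\|\le1$, $|G(z)|\gtrsim1$ and $\|e\|\lesssim\eta$ on the sector.
Therefore, as long as $y=\xi-z$ has norm at most $\eta^{1/2}$, it solves
$y'=-Hy$ with a forcing $\lesssim\eta$. Duhamel's formula and continuity give
$\|y\|\lesssim\eta$ along the whole ray. Thus $\xi$ continues analytically along
every ray of the sector, which proves (b).
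\end{proof}

The last lemma gives sufficient conditions for a trial step to be accepted. We
use Bernstein's theorem in the following form \cite{Trefethen}. There is an
absolute constant $c_0\in(0,1)$ such that, if $\xi$ is holomorphic and bounded
by $2$ within distance $\Delta/4$ of a real interval of length $\Delta$, then
some polynomial $\hat\xi$ of degree at most $p$ satisfies
$\|\xi-\hat\xi\|+\Delta\|\xi'-\hat\xi'\|\le C2^{-c_0p}$ on the interval.

\begin{lemma}\label{LEMSTEP}
Let $I_k=[t_k,t_k+\Delta]\subset[0,T]$, where $\Delta=\Delta t_k$. Let $\xi$ be
a real solution of \eqref{GRAD} that is holomorphic and bounded by $2$ within
distance $\Delta/4$ of $I_k$. Suppose that $\xi$ and $u^0$ are within
$\eta^{1/3}$ of $x$ on $I_k$, that $\nabla^2\Phi(x)\succeq-I/(8\Delta)$ on
$I_k$, and that
\begin{align*}
 \|x_k-\xi(t_k)\|\le\alpha,\qquad 2^{-c_0p}\le\alpha\le\eta^3 .
\end{align*}
Then the step is accepted, and $\|u-\xi\|\lesssim\alpha$ on $I_k$.
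\end{lemma}

\begin{proof}
We first bound $J_k^{-1}$ by the coercivity of Gauss collocation
\cite[Section IV.14]{HW}. Rescale $I_k$ to $[0,1]$, with nodes $s_i$ and weights
$\omega_i$. The hypotheses give $\Delta\nabla^2\Phi(u^0)\succeq-I/4$. If
$y(0)=0$ and $\deg y\le p$, Gauss quadrature is exact for $y^Ty'/s$, $\|y\|^2/s$
and $\|y\|^2/s^2$. Integration by parts then gives
\begin{align*}
 \sum_i\frac{\omega_i}{s_i}\,y(s_i)^T\Delta(J_ky)_i
 \ge\int_0^1\Big(\frac{y^Ty'}{s}-\frac{\|y\|^2}{4s}\Big)ds
 \ge\frac14\int_0^1\frac{\|y\|^2}{s^2}\,ds .
\end{align*}
By the Cauchy--Schwarz inequality,
$\|y/s\|_{L^2}\le4\Delta\max_i\|(J_ky)_i\|$. Expanding $y/s$ in Legendre
polynomials gives $\|y\|_\infty\le p\|y/s\|_{L^2}$. Hence $J_k$ is invertible
and $\|J_k^{-1}\|\le4p\Delta$ in the maximum norms.

Return to the original time, and put $\hat u=\hat\xi+x_k-\hat\xi(t_k)$. Then
$\|\hat u-\xi\|+\Delta\|\hat u'-\xi'\|\lesssim\alpha$, and so
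$\Delta\|F_k(\hat u)\|\lesssim\alpha$. Iteration \eqref{CHORD} reads
\begin{align*}
 u^{l+1}-\hat u=J_k^{-1}\big(J_k(u^l-\hat u)-F_k(u^l)+F_k(\hat u)\big)
 -J_k^{-1}F_k(\hat u).
\end{align*}
If $\|u^l-\hat u\|_\infty\le3\eta^{1/3}$, the Hessians that occur in the first
term differ by $\lesssim\eta^{1/3}$. Therefore
\begin{align*}
 \|u^{l+1}-\hat u\|_\infty\le\tfrac12\|u^l-\hat u\|_\infty+2^{CL}\alpha .
\end{align*}
The condition holds for $l=0$ and is preserved. After $p$ iterations we have
$\|u-\hat u\|_\infty\lesssim\alpha$. By Markov's inequality and $\Delta\ge\eta$,
the defect of $u$ is $\lesssim\alpha/\eta\le\eta^2$. Since $u$ is close to $x$,
we also have $G(u)>0$. Thus \eqref{TEST} holds.
\end{proof}

Combining Lemmas~\ref{LEMSTAB}, \ref{LEMSECTOR} and \ref{LEMSTEP}, we obtain the
complexity of the method.

\begin{theorem}\label{THALG}
Suppose that Assumptions~\ref{ASSA} and \ref{ASSB} hold. Then
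Algorithm~\ref{ALG} stops after at most $L^C$ trial steps and $L^C$ operations,
where $C$ depends only on $n$. Its output satisfies
\begin{align*}
 \max_{0\le t\le T}\|u(t)-x(t)\|\le2^{-L^2}.
\end{align*}
\end{theorem}

\begin{proof}
The error bound follows from Lemma~\ref{LEMSTAB}. A trial step costs at most
$L^C$ operations, so it remains to count the steps.

Call a \emph{run} the steps from one setting of $\Delta t=\eta$ up to the next
rejection or the end. A run has at most $12L^2$ steps. Consider one that starts
at time $t_*<T$, and let $\xi$ solve \eqref{GRAD} with $\xi(t_*)=u(t_*)$. By
Lemma~\ref{LEMSTAB}, $\|\xi(t_*)-x(t_*)\|\lesssim\eta$. All mesh points are
multiples of $\eta$, so $t_*+\eta\le T$. The solution $\xi$ is holomorphic on a
disc of radius $2^{-CL}>2\eta$, and the constant predictor has error
$\lesssim\eta$. Thus Lemma~\ref{LEMSTEP} applies with $\alpha_0=2^{-c_0p}$, and
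the first step is accepted.

Let $h=\dist(t_*,Z)/K$. The later steps occupy the intervals
$t_*+[b_i,b_{i+1}]$, where $b_i=(2^i-1)\eta$ and $i\ge1$. We show by induction
that step $i$ is accepted whenever $b_{i+1}\le h/2$, and that on its interval
\begin{align*}
 \|u-\xi\|\le\alpha_{i+1},\qquad \alpha_i=2^{CLi}\,2^{-c_0p}.
\end{align*}
Here $C$ is the fixed constant of Lemma~\ref{LEMSTEP}, so this bound holds for
$i=0$. Since $i\le12L^2$ and $p=L^4$, all the $\alpha_i$ are at most $\eta^3$.

Because $b_{i+1}\le3b_i$, the neighbourhood required by Lemma~\ref{LEMSTEP} lies
in the sector of Lemma~\ref{LEMSECTOR}. On the preceding interval,
$\|u-z\|\lesssim\eta$. The predictor reproduces $z$, and the absolute values of
its Lagrange weights sum to at most
\begin{align*}
 \sum_{l=0}^q\frac{(3q)^q}{l!\,(q-l)!}\le(6e)^q\le2^{5q}=\eta^{-1/2}.
\end{align*}
Hence $\|u^0-x\|\lesssim\eta^{1/2}$ on the new interval. The remaining
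hypotheses of Lemma~\ref{LEMSTEP} follow from Lemma~\ref{LEMSECTOR}, and the
induction is complete.

Every run therefore advances the time by at least
$\max\{\eta,\dist(t_*,Z)/(6K)\}$. Between two consecutive points of $Z$, at most
$CK$ runs start with $\dist(t_*,Z)$ in a given dyadic range above $\eta$, and at
most $C$ start with $\dist(t_*,Z)\le\eta$. There are $O(L^2)$ such ranges. The
total number of runs is at most $C|Z|KL^2\le L^C$.
\end{proof}

\begin{corollary}\label{CORLIM}
Let $f$ and $c$ be polynomials. Suppose that the solution of \eqref{FLOW} exists
for all $t\ge0$ with $\|x(t)\|\le1/2$, that $A(x(t))$ has full row rank with
bounded pseudoinverse, and that $S(T)=O(T^b)$ for some $b$. Then
Algorithm~\ref{ALG} computes $x^*=\lim_{t\to\infty}x(t)$ within $\epsilon$ in
$O(\log^C(1/\epsilon))$ operations. The exponent $C$ depends only on $n$.
\end{corollary}

\begin{proof}
The closure of the trajectory is a compact subset of an analytic manifold. By
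{\L}ojasiewicz's theorem \cite{Loj}, the limit exists and
$\|x(t)-x^*\|=O(t^{-a})$ for some $a>0$. For all large $k$, both assumptions
hold with $T=2^k$ and $L=k^2$. By Theorem~\ref{THALG}, the point $u(T)$ has
error $O(2^{-ak})$ and costs at most $k^{2C}$ operations.
\end{proof}

\section{Examples}

We report no numerical experiments. The following examples show why the
hypotheses and the test \eqref{TEST} are present.

\begin{example}[The gradient structure is needed]
The linear system $\dot x_1=-x_2$, $\dot x_2=x_1$ has condition number $1$.
Along a circle of radius $1/2$, the coordinate $x_1$ changes sign about $T/\pi$
times. An approximation within $1/4$ by $N$ pieces of degree $k$ therefore needs
$N(k+1)$ at least of order $T$.
\end{example}

\begin{example}[Smoothness cannot replace the degree bound]
Let $f(x)=-x_1$, $c(x)=x_2-\frac14\sin(\omega x_1)$ and $x_0=0$. Then
$\dot x_1\ge1/(1+\omega^2)$, so $x_1$ reaches $1/4$ within time
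$(1+\omega^2)/4$. Meanwhile $x_2$ makes a number of oscillations of order
$\omega$, all of amplitude $1/4$. Yet $\|A^\dagger\|\le1$, and the derivatives of
any fixed order are bounded by a power of $\omega$.
\end{example}

\begin{example}[The ratio test does not measure tracking]
Let $f(x)=\frac12x_1^2+x_2^2$ without constraints, and let $x_0=(1,1)$. The flow
stays on the parabola $x_2=x_1^2$. For the linearly implicit Euler method, the
quadratic model is exact. The trust-region ratio is thus always $1$, and the
usual rule doubles $\Delta t$ at every step. A step multiplies $x_2/x_1^2$ by
$(1+\Delta t)^2/(1+2\Delta t)\ge1$. After a step with $\Delta t\in[1/2,1]$, we
have $x_2/x_1^2\ge9/8$ and $x_1\ge e^{-2}$. The tracking error is therefore
bounded below, however small the first time step is.
\end{example}

\section{Conclusions}

For polynomial equality-constrained problems in a fixed dimension, accurate
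tracking of the projected gradient flow is compatible with geometrically growing
time steps. The exact trajectory has only polylogarithmically many significant
transients, with no stability or second-order assumption. A method that doubles
its time step and restarts after a failed defect test finds them, at a cost
polynomial in the number of digits requested and the number of digits lost by
the flow.

The results have three limitations. The exponent $C(n)$ comes from repeated
quantifier elimination and is large, so the parameters \eqref{PAR} are not
practical recommendations. The operation count assumes exact real arithmetic.
Finally, Corollary~\ref{CORLIM} assumes polynomial growth of $S(T)$, and we have
not shown that this holds for almost every initial point. The true dependence of
the exponent on $n$ and the typical growth of $S(T)$ remain open.

\begin{thebibliography}{99}
\small
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real
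Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BNZ} G. Binyamini, D. Novikov and B. Zak, Wilkie's conjecture for
Pfaffian structures, Ann. of Math. 199 (2024), 795--821.
\bibitem{DK} D. D'Acunto and K. Kurdyka, Bounds for gradient trajectories and
geodesic diameter of real algebraic sets, Bull. London Math. Soc. 38 (2006),
951--965.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.
\bibitem{Fletcher} R. Fletcher, A class of methods for nonlinear programming
with termination and convergence properties, in \emph{Integer and Nonlinear
Programming}, North-Holland, 1970, 157--175.
\bibitem{HW} E. Hairer and G. Wanner, \emph{Solving Ordinary Differential
Equations II}, 2nd ed., Springer, 1996.
\bibitem{Higham} D. J. Higham, Trust region algorithms and timestep selection,
SIAM J. Numer. Anal. 37 (1999), 194--210.
\bibitem{KKZ} M. Karapetyants, V. Kolmogorov and J. Zapata, A superlinear
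arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd
ed., Springer, 1976.
\bibitem{KK} C. T. Kelley and D. E. Keyes, Convergence analysis of
pseudo-transient continuation, SIAM J. Numer. Anal. 35 (1998), 508--523.
\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, Proof of the
gradient conjecture of R. Thom, Ann. of Math. 152 (2000), 763--792.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert
spaces, Israel J. Math. 55 (1986), 257--266.
\bibitem{LW} C.-p. Lee and S. J. Wright, Revisiting superlinear convergence of
proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.
\bibitem{Loi} T. L. Loi, Verdier and strict Thom stratifications in o-minimal
structures, Illinois J. Math. 42 (1998), 347--356.
\bibitem{Loj} S. {\L}ojasiewicz, Sur les trajectoires du gradient d'une fonction
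analytique, Seminari di Geometria 1982--1983, Bologna, 1984, 115--117.
\bibitem{LXLZ} X.-l. Luo, H. Xiao, J.-h. Lv and S. Zhang, Explicit
pseudo-transient continuation and the trust-region updating strategy for
unconstrained optimization, arXiv:2012.14808.
\bibitem{LXZ} X.-l. Luo, H. Xiao and S. Zhang, The regularization continuation
method for optimization problems with nonlinear equality constraints,
arXiv:2303.14692.
\bibitem{MST} A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification
of weighted central paths and super-linear interior-point methods for
semi-definite optimization, arXiv:2611.07080.
\bibitem{NW} J. Nocedal and S. J. Wright, \emph{Numerical Optimization},
Springer, 1999.
\bibitem{NY} D. Novikov and S. Yakovenko, Trajectories of polynomial vector
fields and ascending chains of polynomial ideals, Ann. Inst. Fourier 49 (1999),
563--609.
\bibitem{PG} A. Pouly and D. S. Gra\c{c}a, Computational complexity of solving
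polynomial differential equations over unbounded domains, Theoret. Comput. Sci.
626 (2016), 67--82.
\bibitem{SS} D. Sch\"otzau and C. Schwab, Time discretization of parabolic
problems by the $hp$-version of the discontinuous Galerkin finite element
method, SIAM J. Numer. Anal. 38 (2000), 837--875.
\bibitem{Tanabe} K. Tanabe, A geometric method in nonlinear programming,
J. Optim. Theory Appl. 30 (1980), 181--210.
\bibitem{Trefethen} L. N. Trefethen, \emph{Approximation Theory and
Approximation Practice}, SIAM, 2013.
\bibitem{WLHC} K. Welzel, Y. Liu, R. A. Hauser and C. Cartis, Local convergence
of adaptively regularized tensor methods, arXiv:2510.25643.
\bibitem{Yomdin} Y. Yomdin, Volume growth and entropy, Israel J. Math. 57
(1987), 285--300.
\end{thebibliography}

\end{document}
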